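# The Price of Stationary Collaboration in Personalized Federated Learning Is One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning (PFL), mixing $K$ representative models approximates an $r$-dimensional family of client optima with squared error $K^{-4/r}$, against $K^{-2/r}$ for clustering. Controlled collaboration geometry also requires the data proportions $q$ to be stationary for the collaboration kernel. This paper determines what that requirement costs the worst-served client. Over populations with $\min_iq_i\ge e^{-L}$, where $L\gtrsim\log K$, the optimal error is $K^{-4/r}\min\{L,K^{2/(r+1)}\}^{2/r}$ up to constants. For unrestricted weights this is $K^{-4/(r+1)}$, so stationarity costs exactly one dimension. For any fixed configuration of clients, the budget that suffices for all weights is characterized by its longest convex chain. Reversible kernels attain the same rates up to logarithmic factors.

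## 1. Introduction

PFL gives every client its own model and lets clients borrow from one another through a collaboration kernel $W$. Yin et al. (2026) make two proposals about this kernel. Their expressivity theorem recommends mixing $K$ anchors, which improves the clustering error $K^{-2/r}$ to $K^{-4/r}$. Their algorithm, pFedCCG, aligns aggregation with the objective by imposing $q^\top W=q^\top$, and enforces this through detailed balance.

These proposals are in tension. The interpolating kernel of the expressivity theorem ignores all clients except the anchors, so it is not $q$-stationary when $K$ is smaller than the number of clients. Stationarity also forces $W_{ij}\le q_j/q_i$: a large client cannot rely on a small one, however well placed the small one is. An average weighted by $q$ can hide the resulting damage. We therefore ask:

> With $K$ representative models and stationary distribution $q$, what accuracy can be promised to every client?

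The contributions are the following.

- **A sharp worst-client law.** We prove matching upper and lower bounds in the budget and the smallest weight, without density assumptions. For $r=1$, stationarity can erase the entire advantage of collaboration over clustering.
- **A characterization by convex chains.** For any fixed set of clients, the budget needed under the worst weights equals a combinatorial quantity, up to rescaling the accuracy.
- **Reversible collaboration.** Detailed balance costs at most a further polylogarithmic factor.
- **Kernel design by potential pruning.** We reduce the construction of low-rank stationary kernels to deleting affine pieces from one convex function.

## 2. Related work

### 2.1. PFL with few representative models

Clustered methods assign each client one shared model (Sattler et al., 2020; Guo et al., 2026), and worst-client objectives appear in Mohri et al. (2019). The closest result is Theorem 3.1 of Yin et al. (2026). It concerns average risk, assumes well-spread anchors, and does not impose stationarity.

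### 2.2. Positive operators and convex approximation

Bernstein–Durrmeyer operators are positive finite-rank operators that preserve a given measure. For general measures, Berdysheva (2012) characterizes their uniform convergence, and Berdysheva & Li (2014) give $L^p$ rates for $p<\infty$. The best earlier uniform bound we know that holds for every measure is the squared error $K^{-2/r}$ of cell averaging. We improve it for all $r\ge2$ and show that the new exponent is optimal.

Several tools are borrowed. Our coupling problem is a barycentric weak transport problem, whose optimizers are known to have a monotone structure (Gozlan & Juillet, 2020). Controlling gradients through the uniform distance between convex functions appears in Chazal et al. (2010). Counting Macbeath regions against their polar counterparts by Mahler's inequality is due to Arya et al. (2023), and we adapt it to a tolerance that grows with the slope. The rule defining our chains is used in streaming hull algorithms (Blum et al., 2017).

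## 3. Theoretical analysis

We first state the optimal rate, then identify the geometry behind it, and finally add detailed balance.

### 3.1. Problem Setup and Notation

A *population* consists of $N$ clients with descriptors $\zeta_i\in[0,1]^r$ and weights $q_i>0$ summing to one. The optima are $\theta_i^\star=h(\zeta_i)$. Here $h$ belongs to the class $\mathcal H$ of $C^2$ maps into Euclidean spaces with $|Dh[v]|\le|v|$ and $|D^2h[v,v]|\le2|v|^2$. Constants $c,C$ depend only on the dimension $r$ (or $n$ below).

A *kernel* is a nonnegative row-stochastic matrix. It is *stationary* if $q^\top W=q^\top$, and *reversible* if $q_iW_{ij}=q_jW_{ji}$. It has *budget* $K$ if $W=AB$ for kernels $A\in\mathbb R^{N\times K}$ and $B\in\mathbb R^{K\times N}$. Thus the server forms $K$ averages and each client mixes them. The anchors of Yin et al. correspond to one-hot rows of $B$.

The *worst-client error* is

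$$\mathcal E(W)\triangleq\sup_{h\in\mathcal H}\max_i\Big|\sum_jW_{ij}h(\zeta_j)-h(\zeta_i)\Big|^2.$$

This quantity also governs training. Suppose local training multiplies each client's distance to its optimum by at most $\rho<1$. Let $e_t=\max_i|\theta_i^t-\theta_i^\star|$ and $b=\max_i|\sum_jW_{ij}\theta_j^\star-\theta_i^\star|$. Then $|e_{t+1}-b|\le\rho e_t$, so $\limsup_te_t$ lies between $b/(1+\rho)$ and $b/(1-\rho)$.

For points $x_i\in\mathbb R^n$, define

$$\operatorname{drift}(W)\triangleq\max_i\Big|\sum_jW_{ij}x_j-x_i\Big|.$$

For a population we take $n=r+1$ and $x_i=\iota(\zeta_i)$, where $\iota(\zeta)=(\zeta,|\zeta|^2)/(2r+1)$. These points lie on a paraboloid and have diameter at most one. If the drift is at most $\varepsilon/(2r+1)$, expanding the square gives

$$\Big|\sum_jW_{ij}(\zeta_j-\zeta_i)\Big|\le\varepsilon,\qquad\sum_jW_{ij}|\zeta_j-\zeta_i|^2\le3r\varepsilon.\tag{1}$$

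Taylor's theorem and the fact that $\iota\in\mathcal H$ now give

$$\operatorname{drift}(W)^2\le\mathcal E(W)\le C\operatorname{drift}(W)^2.\tag{2}$$

### 3.2. What does stationarity cost?

Without stationarity, every population admits error $CK^{-4/r}$. Indeed, the hull of the lifted points is within $\delta$ of a polytope with $C\delta^{-r/2}$ vertices (Bronshtein & Ivanov, 1975). By Carathéodory's theorem, each vertex can be replaced by $r+2$ clients.

Let $\mathcal E^\star(K,L)$ be the supremum, over populations with $\min_iq_i\ge e^{-L}$, of the least error of a stationary kernel with budget $K$.

**Theorem 3.1** (Worst-client law). *There are $c,C,C_0>0$ with the following property. Let $K\ge2$ and $C_0\log K\le L\le\infty$, and put $L_*=\min\{L,K^{2/(r+1)}\}$. Then*

$$c\,L_*^{2/r}K^{-4/r}\le\mathcal E^\star(K,L)\le C\,L_*^{2/r}K^{-4/r}.$$

*In particular, $\mathcal E^\star(K,\infty)\asymp K^{-4/(r+1)}$. The lower bound already holds with equal weights and $h=\iota$, for every stationary kernel of rank at most $K$.*

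Appendix B contains the proof. For at most $N$ equally weighted clients, the theorem applies with $L=\log N$. Doubly stochastic aggregation then costs a factor $(\log N)^{2/r}$, until the loss saturates at one dimension. For $r=1$ the saturated rate is $K^{-2}$, which is the clustering rate. For $r\ge2$, collaboration keeps a polynomial advantage under all weights.

### 3.3. Stationarity-induced convex chains

Let $X\subset\mathbb R^n$ be any finite set. An *$\varepsilon$-chain* is a sequence in $X$ in which every point after the first is at distance greater than $\varepsilon$ from the convex hull of its predecessors. Write $\operatorname{ch}(X,\varepsilon)$ for the greatest length of such a chain.

Let $\kappa(X,\varepsilon)$ be the least $K$ such that every positive probability vector on $X$ admits a stationary kernel of budget $K$ and drift at most $\varepsilon$.

**Theorem 3.2** (Chain characterization). *For every finite $X\subset\mathbb R^n$ and every $\varepsilon>0$,*

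$$\operatorname{ch}(X,\varepsilon)\le\kappa(X,\varepsilon)\le\operatorname{ch}\Big(X,\frac{\varepsilon}{4n+6}\Big).$$

Appendix C contains the proof. Unconstrained collaboration only has to approximate the hull of $X$. Stationary collaboration may have to approximate every intermediate hull as clients are added from largest to smallest. The upper bound shows that no other pattern of weights is essentially harder.

### 3.4. Reversible collaboration

The lower bounds above apply to the reversible parameterization of pFedCCG, and they remain nearly attainable there.

**Theorem 3.3** (Detailed balance). *With $K,L,L_*$ as in Theorem 3.1, every population with $\min_iq_i\ge e^{-L}$ admits a reversible kernel of budget $K$ with*

$$\mathcal E(W)\le C\,L_*^{2/r}K^{-4/r}\log^{10}K.$$

Appendix D proves this by a separate construction.

## 4. Methodology

The kernels of Theorems 3.1 and 3.2 depend only on positions and weights, so they involve no feedback from training.

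We first merge clients at the same point and add their weights. A kernel $W'$ on the groups induces $W_{ij}=W'_{ab}q_j/q_b$ for $i\in a$, $j\in b$. This preserves stationarity, reversibility and budget. Hence we may work with weights $q_x$ on a finite set $X\subset\mathbb R^n$.

### 4.1. Weight-encoding potential

Write $\langle z\rangle=1+|z|$, and let $Z$ have density $\omega(z)\propto\langle z\rangle^{-(n+1)}$ on $\mathbb R^n$. Choose $\phi:X\to\mathbb R$ so that

$$\psi(z)\triangleq\max_{x\in X}\{z\cdot x-\phi(x)\}\quad\text{satisfies}\quad\Pr(\nabla\psi(Z)=x)=q_x.$$

This is semi-discrete optimal transport (Aurenhammer et al., 1998). To obtain $\phi$, minimize $\mathbb E[\psi(Z)-s_X(Z)]+\sum_xq_x\phi(x)$, where $s_X(z)=\max_xz\cdot x$.

This convex function is unchanged when a constant is added to $\phi$, so normalize $\min\phi=0$. Its first term is then $o(\max\phi)$ by dominated convergence, and its second is at least $\min q\cdot\max\phi$. A minimizer therefore exists, and its first-order conditions are the required identities.

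### 4.2. Potential pruning

For $V\subseteq X$, let $\psi_V$ be the same maximum restricted to $V$. Call $V$ a *$\delta$-pruning* if $\psi-\psi_V\le\delta\langle z\rangle$ everywhere.

A greedy rule produces one. Scan $X$ in increasing order of $\phi$ and keep the first point. Keep a later point $x$ if, for the current $V$, some $z$ satisfies

$$z\cdot x-\phi(x)>\psi_V(z)+\delta\langle z\rangle.$$

For this $z$, every earlier kept point $v$ satisfies $z\cdot(x-v)>\delta\langle z\rangle$, because $\phi(x)\ge\phi(v)$. **The greedy $\delta$-pruning is therefore a $\delta$-chain.**

### 4.3. Coupling-based kernel design

**Lemma 4.1** (Close potentials give small drift). *Let $\psi,\psi'$ be maxima of finitely many affine functions, with $|\psi-\psi'|\le\delta\langle z\rangle$. Then some kernel carries the law of $\nabla\psi(Z)$ to the law of $\nabla\psi'(Z)$, and its row at each atom $x$ has mean within $(2n+3)\delta$ of $x$.*

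Given a $\delta$-pruning $V$, apply the lemma from $\psi$ to $\psi_V$ to obtain $A$, and from $\psi_V$ to $\psi$ to obtain $B$. Then

$$W=AB\text{ is stationary, has budget }|V|,\text{ and has drift at most }(4n+6)\delta.\tag{3}$$

## 5. Conclusions

Under a fixed budget of representative models, prescribing the stationary distribution costs the worst client a power of the logarithmic imbalance, and at most one dimension. Convex chains explain the loss, and pruning a transport potential attains the optimum.

**Limitations.** The results concern approximation with known descriptors, and no experiments are reported. The constants depend on $r$, and the full loss of one dimension requires very small weights. The projection in pFedCCG does not limit rank, so our lower bounds concern its feasible set under a budget. Whether the logarithms in Theorem 3.3 can be removed remains open.

# A. Auxiliary lemmas

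## A.1. Proof of Lemma 4.1

Put $U=\nabla\psi(Z)$, $U'=\nabla\psi'(Z)$, $\mu_x=\Pr(U=x)$ and $\varepsilon=(2n+3)\delta$. For a coupling $\pi$ of the two laws, let $b_x$ be the mean of its normalized row at the atom $x$. Choose $\pi$ to minimize $\sum_x\mu_x\chi(x-b_x)$, where $\chi(e)=(|e|-\varepsilon)_+^2$. Set $p_x=\nabla\chi(x-b_x)$.

**Step 1: the field $p$ is monotone.** By first-order optimality, $\pi$ maximizes $\sum_{x,v}\pi(x,v)\,p_x\cdot v$ over couplings, with $p$ held fixed. Exchanging a small equal mass between the normalized rows at $x$ and $y$ gives $(p_x-p_y)\cdot(b_x-b_y)\ge0$. Convexity of $\chi$ gives $(p_x-p_y)\cdot(x-b_x-y+b_y)\ge0$. Adding these,

$$(p_x-p_y)\cdot(x-y)\ge0.$$

**Step 2: integration by parts.** Let $f=(\psi-\psi'+\delta\langle z\rangle)\omega$. This function is Lipschitz, nonnegative and $O(|z|^{-n})$. Since $|\nabla\omega|=(n+1)\omega/\langle z\rangle$, almost everywhere

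$$|\nabla f/\omega-(\nabla\psi-\nabla\psi')|\le\delta+2(n+1)\delta=\varepsilon.$$

Apply the divergence theorem on each polyhedral cell $\{\nabla\psi=x\}$. The terms at infinity vanish. On a facet $\Gamma_{xy}$, the normal pointing from cell $x$ into cell $y$ is $(y-x)/|y-x|$. Thus

$$\int p_{\nabla\psi}\cdot\nabla f=\sum_{\{x,y\}}\frac{(p_x-p_y)\cdot(y-x)}{|y-x|}\int_{\Gamma_{xy}}f\le0.$$

**Step 3: comparison.** The law of $(U,U')$ is itself a coupling. The previous steps therefore give

$$\sum_x\mu_x\,p_x\cdot(x-b_x)\le\mathbb E[p_U\cdot(U-U')]\le\varepsilon\sum_x\mu_x|p_x|.$$

The vector $p_x$ points along $x-b_x$ and has length $2(|x-b_x|-\varepsilon)_+$. The inequality thus reads $\sum_x\mu_x\chi(x-b_x)\le0$, so $|x-b_x|\le\varepsilon$ for every atom. $\square$

## A.2. Chains on the paraboloid

**Lemma A.1** (Chain length). *Let $0<\delta\le1/2$. Suppose $x_j=\iota(\zeta_j)$ and $|w_j|\le1$, for $1\le j\le M$, satisfy $w_j\cdot(x_j-x_i)\ge\delta$ whenever $i<j$.*

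1. *We have $M\le C\delta^{-(r+1)/2}$.*
2. *Suppose the indices form $J$ consecutive blocks, and $(w_j-w_i)\cdot(x_j-x_i)\ge\delta$ for distinct indices in one block. Then $M\le C\delta^{-r/2}\sqrt{J\log(1/\delta)}$.*

*Proof.* **Step 1: tubes.** Write $w_j/(2r+1)=(a_j,g_j)$ and $u_j=a_j+2g_j\zeta_j$, so $|u_j|,|g_j|\le1$. With $\Delta=\zeta_j-\zeta_i$,

$$w_j\cdot(x_j-x_i)=u_j\cdot\Delta-g_j|\Delta|^2\le u_j\cdot\Delta+|\Delta|^2.$$

Define $R_j(y)=(|y-\zeta_j|^2+\delta)^{1/2}$ and

$$T_j=\{\zeta_j+u_j/(2\lambda)+e:\ 2\le\lambda\le4,\ |e|\le\sqrt\delta/8\}.$$

If $y\in T_j$ has parameters $\lambda_j,e$, then for every $i$,

$$\lambda_j(R_i^2-R_j^2)=u_j\cdot\Delta+\lambda_j|\Delta|^2+2\lambda_je\cdot\Delta\ge w_j\cdot(x_j-x_i)-\delta/4.\tag{4}$$

Here we used $|\Delta|^2-8|e||\Delta|\ge-16|e|^2$.

The tube $T_j$ has volume at least $c\delta^{(r-1)/2}(|u_j|+\sqrt\delta)$, and $R_j\le2(|u_j|+\sqrt\delta)$ on it. All tubes lie in a fixed bounded set, so integration gives

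$$M\le C\delta^{-(r-1)/2}\sup_y\Sigma(y),\qquad\Sigma(y)\triangleq\sum_{j:\,y\in T_j}\frac1{R_j(y)}.\tag{5}$$

**Step 2: overlap.** Fix $y$, and relabel the tubes containing it as $1,\dots,m$ in their original order. By (4), $R_k^2-R_{k+1}^2\ge3\delta/16$. Since $\delta\le R_k^2\le C$, we have $m\le C/\delta$, and any $s$ terms of $\Sigma(y)$ sum to at most $C\sqrt{s/\delta}$. Hence $\Sigma(y)\le C/\delta$, which proves part 1.

**Step 3: blocks.** If $k$ and $k+1$ share a block, adding the two instances of (4) gives $(\lambda_{k+1}-\lambda_k)(R_k^2-R_{k+1}^2)\ge\delta/2$. Consequently,

$$R_k^{-2}\le\frac2\delta(\lambda_{k+1}-\lambda_k)\log\frac{R_k^2}{R_{k+1}^2}.$$

These positive increments of $\lambda$ sum to at most $2J$, and the logarithms sum to at most $\log(C/\delta)$. By Cauchy–Schwarz, such indices contribute at most $C\sqrt{J\log(1/\delta)/\delta}$ to $\Sigma(y)$. At most $J$ indices remain, and they contribute at most $C\sqrt{J/\delta}$. Now (5) proves part 2. $\square$

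## A.3. Pruning under bounded imbalance

We use four classical facts. The first is due to Chvátal & Lovász (1974), and the others can be found in Schneider (2014).

- Every finite digraph has an independent set from which every vertex is reachable in at most two steps.
- A nonnegative affine function on a convex body in $\mathbb R^m$ is at least $1/(m+1)$ times its maximum at the centroid (Minkowski).
- Every convex body $P\subset\mathbb R^m$ has $\operatorname{vol}(P-P)\le\binom{2m}m\operatorname{vol}(P)$ (Rogers–Shephard).
- Every origin-symmetric convex body $Q\subset\mathbb R^m$ has $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge c_m>0$ (Mahler).

**Lemma A.2** (Small prunings). *Let $X\subset\mathbb R^n$ have diameter at most one, and let each of its points lie on a supporting hyperplane of $X$. If $\min q\ge e^{-L}$ and $0<\delta\le1/2$, there is a $C\delta$-pruning $V$ with*

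$$|V|^2\le C\delta^{1-n}\big(L+\log(1/\delta)\big).$$

*Proof.* Since $\Pr(|Z|>R)\le C/R$, we can choose $R=Ce^L\ge1$ so that every $x$ attains the maximum in $\psi$ at some $z_x$ with $|z_x|\le R$. With $\min\phi=0$, this implies $\phi\le R$. Define

$$\Omega=\{(z,b):|z|\le R/\delta,\ b\ge\psi(z)+\delta\langle z\rangle\},\qquad g_x(z,b)=b-z\cdot x+\phi(x).$$

The set $\Omega$ is convex, and $g_x\ge b-\psi(z)\ge\delta\langle z\rangle$ on it.

**Step 1: selection.** Put $\Lambda=2n+4$. For distinct $v,x$, draw an arc $v\to x$ if $g_v\le\Lambda g_x$ on $\Omega$. Let $V$ be the independent set from the first fact. Then every $x$ has some $v\in V$ with $g_v\le\Lambda^2g_x$. Taking $x$ to be a maximizer at $z$, and $b$ minimal, gives

$$\psi-\psi_V\le\Lambda^2\delta\langle z\rangle\qquad(|z|\le R/\delta).$$

The functions $\psi,\psi_V$ are within $R$ of $s_X,s_V$. Hence $s_X-s_V\le C\delta|z|$ on the sphere $|z|=R/\delta$, and everywhere by homogeneity. Outside that sphere, $\psi-\psi_V\le s_X-s_V+R\le C\delta|z|$. So $V$ is a $C\delta$-pruning.

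**Step 2: disjoint regions in $\Omega$.** The projective map $F_x(z,b)=(z,1)/g_x(z,b)$ is injective and has absolute Jacobian $g_x^{-(n+2)}$. The closure $P_x$ of $F_x(\Omega)$ is a convex body containing $0$. Let $\tau_x$ be its largest last coordinate, and put $a_x=\operatorname{vol}(P_x)/\tau_x$.

Shrink $P_x$ by one half about its centroid, and let $D_x\subset\Omega$ be the preimage of the result. Changing variables and using $g_x\ge1/\tau_x$,

$$\int_{D_x}\frac{dz\,db}{(b-\psi(z))^{n+1}}\ge\int_{D_x}g_x^{-(n+1)}\ge2^{-(n+1)}a_x.$$

The ratio $g_v/g_x$ is a nonnegative affine function of $F_x$. By the centroid fact, its supremum on $\Omega$ is at most $\Lambda$ times its value at any point of $D_x$. At a common point of $D_x$ and $D_v$, one of $g_v/g_x$ and $g_x/g_v$ is at most one, which would force an arc. The regions $D_x$, $x\in V$, are therefore disjoint. Integrating over $\Omega$ gives

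$$\sum_{x\in V}a_x\le C\int_{|z|\le R/\delta}(\delta\langle z\rangle)^{-n}dz\le C\delta^{-n}\log(R/\delta).\tag{6}$$

**Step 3: disjoint regions near $X$.** Let $Q_x=\{y:(y,0)\in P_x-P_x\}$. The body $P_x-P_x$ contains a cone of height $\tau_x$ over $Q_x$. The last two facts give $\operatorname{vol}(Q_x)\le Ca_x$ and $\operatorname{vol}(Q_x^\circ)\ge c/a_x$.

For $\xi\in Q_x^\circ$, the Hahn–Banach theorem extends $(y,0)\mapsto\xi\cdot y$ to a linear functional bounded by one on $P_x-P_x\supset P_x$. Thus some $\eta\in\mathbb R$ satisfies

$$|\xi\cdot z+\eta|\le g_x(z,b)\quad\text{on }\Omega.\tag{7}$$

Suppose $x+\xi/2=v+\xi'/2$, with $\xi'\in Q_v^\circ$ and corresponding $\eta'$. Then $g_x-(\xi\cdot z+\eta)/2$ and $g_v-(\xi'\cdot z+\eta')/2$ differ by a constant. By (7), either $g_v\le3g_x$ throughout $\Omega$ or $g_x\le3g_v$ throughout $\Omega$. Hence the sets $x+Q_x^\circ/2$, $x\in V$, are disjoint.

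**Step 4: these regions lie in a thin shell.** For a unit vector $u$, apply (7) at $z_x$ and $z_x+Ru$, each with minimal $b$. Using $\psi(z_x+Ru)\le\psi(z_x)+Rs_X(u)$, we obtain

$$|\xi\cdot u|\le s_X(u)-u\cdot x+5\delta.$$

Thus $x+Q_x^\circ$ lies in the $5\delta$-neighborhood $G$ of $\operatorname{conv}X$. Taking $u$ to be a supporting normal at $x$ shows that it also lies within $10\delta$ of $\partial G$. This shell has volume at most $C\delta$, so $\sum_{x\in V}1/a_x\le C\delta$.

Combining this with (6) and $|V|^2\le(\sum a_x)(\sum1/a_x)$ proves the lemma. $\square$

# B. Proof of Theorem 3.1

**Step 1: upper bound.** Put $\delta=C'(L_*/K^2)^{1/r}$, with $C'$ large. If $\delta>1/2$, the kernel $\mathbf1q^\top$ has drift at most $2\delta$. Otherwise there are two cases.

If $L_*=K^{2/(r+1)}$, then $\delta=C'K^{-2/(r+1)}$. The greedy pruning is a $\delta$-chain, so separating hyperplanes and Lemma A.1 bound its size by $K$.

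If $L_*=L$, then $\log(1/\delta)\le2\log K\le2L$. Lemma A.2 gives a $C\delta$-pruning of size at most $C\delta^{-r/2}\sqrt L\le K$.

In both cases, (2) and (3) give $\mathcal E(W)\le C\delta^2$.

**Step 2: a hard population.** Let $\lambda=L_*/2\ge1/2$ and $\varepsilon=c_1(L_*/K^2)^{1/r}$, with $c_1$ small. Since $L_*^{r+1}\le K^2$, we may assume $96\lambda\varepsilon\le1$. Put $m=\lceil1/\varepsilon\rceil$. At each point $y$ of the grid $\{1/m,\dots,1\}^r$, place

$$\nu(y)=\lceil2m\,e^{\lambda(1-y_1)}\rceil$$

clients of equal weight. Then $N\le3m^{r+1}e^\lambda\le CK^4e^{L/2}\le e^L$, provided $C_0$ is chosen large after $c_1$.

Suppose a stationary kernel of rank at most $K$ has drift at most $\varepsilon/(2r+1)$. Average its rows and sum its columns over each grid point. The resulting kernel $P$ has rank at most $K$, preserves $\nu$, and satisfies (1).

**Step 3: stationarity shortens steps in one direction.** Draw $y$ *uniformly* from the grid, draw $y'\sim P(y,\cdot)$, and put $\Delta=y'-y$. Averaging the identity $\sum_y\nu(y)P(y,y')/\nu(y')=1$ over $y'$ gives $\mathbb E[\nu(y)/\nu(y')]=1$. Accounting for rounding,

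$$\mathbb Ee^{\lambda\Delta_1}\le1+\frac1{2m}\le1+\lambda\varepsilon.$$

We have $|\mathbb E\Delta_1|\le\varepsilon$, and $e^t-1-t\ge\min\{1,t^2\}/3$ for all real $t$. Therefore $\mathbb E\min\{1,\lambda^2\Delta_1^2\}\le6\lambda\varepsilon$.

Set $s_1=\sqrt{96\varepsilon/\lambda}\le1/\lambda$, and $s_l=8r\sqrt\varepsilon$ for $l\ge2$. Cauchy–Schwarz and (1) give

$$\mathbb E\min\Big\{1,\frac{|\Delta_1|}{s_1}\Big\}\le\frac{\sqrt{6\lambda\varepsilon}}{\lambda s_1}=\frac14,\qquad\sum_{l\ge2}\frac{\mathbb E|\Delta_l|}{s_l}\le\frac14.$$

**Step 4: short steps force large rank.** Partition the grid into randomly shifted boxes spanning $\lceil ms_l\rceil\le2ms_l$ grid positions in direction $l$. Given $y,y'$, that direction separates them with probability at most $\min\{1,|\Delta_l|/s_l\}$. So for some shift, $y$ and $y'$ share a box with probability at least $1/2$.

The transition matrix from the box of $y$ to the box of $y'$ is stochastic and has rank at most $K$. Its eigenvalues lie in the unit disc, so its trace is at most $K$. Each box has probability at most $\prod_l2s_l$. Hence

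$$K\ge\frac1{2\prod_l2s_l}\ge c\,\varepsilon^{-r/2}\sqrt\lambda=\frac c{\sqrt2}\,c_1^{-r/2}K,$$

where $c$ does not depend on $c_1$. This is impossible for small $c_1$. The drift therefore exceeds $\varepsilon/(2r+1)$, and (2) gives the lower bound. $\square$

# C. Proof of Theorem 3.2

For the upper bound, apply (3) to the greedy pruning with $\delta=\varepsilon/(4n+6)$.

For the lower bound, take an $\varepsilon$-chain $x_1,\dots,x_M$ and list the other points after it. Set $q_j\propto\eta^j$. Suppose that for every $\eta>0$ there is a stationary kernel of rank less than $M$ and drift at most $\varepsilon$.

A subsequential limit $W$ as $\eta\to0$ keeps both bounds. It is lower triangular, because stationarity gives $W_{ij}\le\eta^{j-i}$. We have $W_{11}=1$. If $W_{jj}=0$ for some $2\le j\le M$, then $x_j$ is within $\varepsilon$ of the hull of its predecessors, which is false. Thus the first $M$ diagonal entries are positive and $\operatorname{rank}W\ge M$, a contradiction. $\square$

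# D. Proof of Theorem 3.3

Let $\varepsilon$ be below a small constant depending on $r$, and put $\ell=\log(1/\varepsilon)$. We construct a symmetric nonnegative flow with row sums $q$.

**Step 1: weight levels.** Merge lifted points lying in a common grid cube of diameter $\varepsilon$, keeping one as representative. At most $\varepsilon^{-(n+1)}$ points remain, and undoing the merge adds at most $2\varepsilon$ to the drift.

Put $\beta=\varepsilon^{2n+5}$. Level $t\ge0$ consists of the points with $\beta^{t+1}<q_x\le\beta^t$. At most $1+L/\ell$ levels are nonempty.

Process the even and odd levels separately, in increasing order. Each parity keeps a list $H$ of anchors from its earlier levels, initially empty. At level $t$, call a point *attached* if it is within $\varepsilon$ of $\operatorname{conv}H$. Let $S$ be the rest of the level. Steps 2–4 apply when $S\ne\emptyset$.

**Step 2: a Gibbs flow.** In this appendix, $Z$ has the Gaussian density $\gamma$ of $\mathcal N(0,\sigma^2I)$, with $\sigma=(2n+4)\sqrt\ell/\varepsilon$. Put $m_t=\beta^t\varepsilon^{-2n-3}$ if $H\ne\emptyset$, and $m_t=q(S)$ otherwise. Then $\pi_x=q_x/m_t\ge\varepsilon^{4n+8}$ on $S$. If $H\ne\emptyset$, also $\pi(S)\le\varepsilon^{n+2}$.

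For $y\in S\cup H$, define

$$P(y|z)=\frac{e^{b_y+z\cdot y}}{\Xi(z)},\qquad\Xi(z)=\sum_{y\in S\cup H}e^{b_y+z\cdot y},$$

with $b=0$ on $H$. Choose $b$ on $S$ to minimize $\mathbb E\log\Xi(Z)-\sum_S\pi_xb_x$. Since $\mathbb E\log\Xi(Z)\ge\max_yb_y$, this function is coercive, modulo constants if $H=\emptyset$. At its minimum, $\mathbb EP(x|Z)=\pi_x$ on $S$.

For $y\in\mathbb R^n$, set

$$\Phi(y)=\log\mathbb E[e^{Z\cdot y}/\Xi(Z)],\qquad p_y(z)=e^{z\cdot y-\Phi(y)}\gamma(z)/\Xi(z).$$

The density $p_y$ is log-concave and has mean $\nabla\Phi(y)$. For $x\in S$ we have $\pi_xp_x=P(x|\cdot)\gamma\le\gamma$. Jensen's inequality gives $e^{u\cdot\nabla\Phi(x)}\le e^{\sigma^2|u|^2/2}/\pi_x$ for every $u$, and hence

$$|\nabla\Phi(x)|\le\Gamma\triangleq\sigma\sqrt{(8n+16)\ell}.$$

The symmetric flow $F(x,y)=m_t\mathbb E[P(x|Z)P(y|Z)]$ has total mass $m_t$ and row sums $q_x$ on $S$. Since $\nabla_zP(x|z)=P(x|z)\sum_yP(y|z)(x-y)$, Gaussian integration by parts gives

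$$\Big|\sum_yF(x,y)(y-x)\Big|=\frac{q_x|\nabla\Phi(x)|}{\sigma^2}\le\varepsilon q_x\qquad(x\in S).\tag{8}$$

**Step 3: the anchors form a chain.** Suppose $H\ne\emptyset$. For $v\in H$ we have $e^{\Phi(v)}=\mathbb EP(v|Z)\le1$.

For $x\in S$, choose a unit vector $u$ with $u\cdot(x-v)\ge\varepsilon$ for all $v\in H$. On the unit ball $O$ centered at $\sigma\sqrt\ell\,u$, we have $z\cdot(x-v)\ge(2n+4)\ell-1$. Also $\gamma(O)\ge c\sigma^{-n}\varepsilon\ge2\varepsilon^{n+2}$. Thus

$$e^{\Phi(x)}=\mathbb E\Big[\frac{P(H|Z)\,e^{Z\cdot x}}{\sum_{v\in H}e^{Z\cdot v}}\Big]\ge\big(\gamma(O)-\pi(S)\big)\frac{\varepsilon^{-2n-4}}{e|H|}\ge\frac1{e\varepsilon}\ge e.$$

So $\Phi\ge1$ on $S$ and $\Phi\le0$ on $H$.

Write $D(v,x)=\Phi(v)-\Phi(x)-\nabla\Phi(x)\cdot(v-x)\ge0$. Scan $S$ in increasing order of $\Phi$. Make $x$ an anchor if $D(v,x)\ge1/100$ for every anchor $v$ already chosen from $S$. For a new anchor $x$ and any earlier anchor $v$, including those in $H$,

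$$\nabla\Phi(x)\cdot(x-v)=D(v,x)+\Phi(x)-\Phi(v)\ge1/100.$$

Two anchors of the same level also satisfy

$$(\nabla\Phi(x)-\nabla\Phi(v))\cdot(x-v)=D(v,x)+D(x,v)\ge1/100.$$

Apply Lemma A.1 to each parity, with $w=\nabla\Phi/\Gamma$, $\delta=1/(100\Gamma)\asymp\varepsilon/\ell$, and the levels as blocks. The total number $M$ of anchors satisfies

$$M\le C\min\big\{(\ell/\varepsilon)^{(r+1)/2},\ (\ell/\varepsilon)^{r/2}\sqrt{L+\ell}\big\}.\tag{9}$$

**Step 4: nonnegative compression.** A centered real log-concave variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck & Eldan, 2015, Lemma 2). Marginals of $p_y$ are log-concave, so every $f(s)=\Phi(y+su)$ obeys $|f'''|\le2(f'')^{3/2}$. With $a=f''(0)^{1/2}$, integration yields

$$\frac{a^2}{(1+sa)^2}\le f''(s)\le\frac{a^2}{(1-sa)^2}\qquad(s\ge0),\tag{10}$$

where the upper bound requires $sa<1$.

Assign each $x\in S$ to an anchor $v\in S$ with $D(v,x)<1/100$. Apply (10) with $y=x$ and $u=v-x$. The lower bound gives $a-\log(1+a)<1/100$, so $a<1/5$. The upper bound then gives $f''(1)\le1/16$. Put

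$$\xi=\nabla^2\Phi(v)^{1/2}(x-v),\qquad Y(z)=\nabla^2\Phi(v)^{-1/2}(z-\nabla\Phi(v)).$$

Then $|\xi|\le1/4$ and $p_x=p_v\,e^{Y\cdot\xi-D(x,v)}$. By (10) at $v$, we have $\int e^{Y\cdot\xi'}p_v\le2$ whenever $|\xi'|\le1/2$. Markov's inequality gives $p_x(\|Y\|_\infty>T)\le4ne^{-T/4}$.

Discard this event. On its complement, $e^{Y\cdot\xi}$ is the product of a positive function of $x$, a positive function of $z$, and $e^s$, where

$$s=(Y+T\mathbf1)\cdot(\xi+\mathbf1)\in[0,4nT].$$

Replace $e^s$ by its Taylor polynomial of degree $k$. The relative loss is a Poisson tail, which is at most $e^{8nT-k}$. With suitable $T,k\le C\ell$, we obtain $0\le\tilde p_x\le p_x$ with missing mass at most $\varepsilon^{4n+10}$.

Both vectors in the formula for $s$ have nonnegative coordinates. Expand the polynomial in monomials of $\xi+\mathbf1$. For every $z$, the vector $(\pi_x\tilde p_x(z))$, indexed by the points assigned to $v$, is then a nonnegative combination of $C\ell^n$ fixed nonnegative vectors.

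In $F$, replace $P(x|z)$ by $\pi_x\tilde p_x(z)/\gamma(z)$ for $x\in S$. The new flow $\tilde F\le F$ is symmetric. Its total lost mass is at most $2m_t\varepsilon^{4n+10}\le\varepsilon\min_Sq_x$.

**Step 5: assembly.** For each attached $x$, choose convex weights $\alpha_{xv}$ on $H$ whose mean is within $\varepsilon$ of $x$. Place flow $q_x\alpha_{xv}$ in both directions between $x$ and $v$. Let $F^\circ$ be the sum of these flows and of all the flows $\tilde F$.

By (8) and Step 4, a point's own level gives it row mass in $[(1-\varepsilon)q_x,q_x]$ and a displacement sum of norm at most $2\varepsilon q_x$. An anchor $v$ of level $t$ receives further mass only from levels $t+2,t+4,\dots$. This mass is at most $4\beta^{t+2}\varepsilon^{-2n-3}\le\varepsilon q_v$. Therefore, for every $x$,

$$|(F^\circ\mathbf1)_x-q_x|\le\varepsilon q_x,\qquad\Big|\sum_yF^\circ(x,y)(y-x)\Big|\le3\varepsilon q_x.$$

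Put $\varrho=q-F^\circ\mathbf1/(1+\varepsilon)$, so $0\le\varrho\le2\varepsilon q$. Define

$$W=\operatorname{diag}(q)^{-1}\Big(\frac{F^\circ}{1+\varepsilon}+\frac{\varrho\varrho^\top}{\|\varrho\|_1}\Big),$$

omitting the last term if $\varrho=0$. This kernel is reversible and has drift at most $5\varepsilon$, or $7\varepsilon$ after undoing Step 1.

**Step 6: the budget.** Every column of the final flow is a nonnegative combination of the following vectors: those from Step 4, the coordinate vectors of the anchors, one vector $(q_x\alpha_{xv})_x$ per anchor, and $\varrho$. So $W$ is a product of two nonnegative matrices with inner dimension at most $C\ell^nM$. Rescaling the rows of the second factor to sum to one, and the columns of the first to compensate, makes both factors kernels.

Finally take $\varepsilon=C'(L_*/K^2)^{1/r}\log^5K$, with $C'$ large. Then $\ell\le2\log K\le2L$, and (9) gives $C\ell^{r+1}M\le K$. If this $\varepsilon$ exceeds the small constant assumed at the start, the kernel $\mathbf1q^\top$ already has drift at most $C\varepsilon$. In either case, (2) completes the proof. $\square$
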